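# The Fujishige–Wolfe algorithm takes exponential time for upper entropy and minimum cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of maximum entropy compatible with a 2-monotone lower probability is the minimum-norm point of a base polyhedron. The classical exact method for finding this point is the Fujishige–Wolfe algorithm, which is also a method of choice for submodular minimization in practice. Whether it runs in polynomial time has been open for four decades. This paper shows that it does not. We construct minimum cut instances on $n$ elements, with $O(n\log n)$-bit capacities, on which the algorithm makes $2^{\Omega(n)}$ iterations without evaluating a minimizer. The iteration bound also holds for the upper entropy of belief functions with focal sets of size at most two, and for a random initial ordering.

## 1 Introduction

Upper entropy is a standard measure of the total uncertainty in a set of probabilities (Klir, 2006). For 2-monotone lower probabilities, Vu, Destercke and Pichon (2026) showed that the algorithm of Abellán and Moral (2006) has a strongly polynomial implementation, and that $O(n)$ submodular function minimizations (SFM) suffice. Since general SFM routines are slow in practice, they recommend the Frank–Wolfe method for large spaces. It needs only the greedy algorithm, but it is approximate.

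There is a classical way to make this approach exact. The maximum entropy distribution is the minimum-norm base of Fujishige (1980). It can be found by the algorithm of Wolfe (1976), which adds a correction to each Frank–Wolfe step and terminates finitely. The same point solves SFM (Fujishige, 1984), and the resulting *Fujishige–Wolfe algorithm* often outperforms the provably polynomial ones (Fujishige and Isotani, 2011; Bach, 2013). A polynomial bound would make it a method for both problems that is exact, practical and provably efficient.

No such bound has been found, although SFM itself can now be solved with $\widetilde O(n^2)$ evaluations and $\widetilde O(n^3)$ further operations (Ene and Nguyen, 2026). Chakrabarty, Jain and Kothari (2014) proved a pseudo-polynomial bound. Lacoste-Julien and Jaggi (2015) proved linear convergence, at a rate that depends on the geometry of the polytope. Dadush, Végh and Zambelli (2021) obtained a strongly polynomial method by calling the algorithm repeatedly on modified functions. The closest work to ours is that of De Loera, Haddock and Rademacher (2020), who gave an exponential example for Wolfe's method. Their polytope is not a base polyhedron, and their version inserts the improving vertex of least norm rather than the vertex returned by linear optimization. They left open both other insertion rules and the case of base polyhedra.

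We settle the question for the algorithm as it is used in submodular optimization. Our contributions are as follows.

- We make Wolfe's algorithm, with its usual insertion rule, run a binary counter on a zonotope (Section 3).
- We show that a cut function can reproduce any nondegenerate run of this kind. This gives the main result, Theorem 1: **the Fujishige–Wolfe algorithm can need more than $2^{n/5-1}$ iterations on a minimum cut instance**, however ties are broken. We extend the bound to belief functions and to a random start (Section 4).
- We show that the bound persists when the correction step maximizes entropy directly (Section 5).

All statements concern exact arithmetic. We first fix notation and recall the algorithm.

## 2 Preliminaries

### 2.1 2-monotone lower probability

Let $\Omega$ have $n$ elements. We write $\chi_x$ for the unit vector of $x\in\Omega$, $p(X)=\sum_{x\in X}p_x$, and $[k]=\{1,\dots,k\}$. Norms are Euclidean for vectors and spectral for matrices. A submodular function $\nu$ with $\nu(\emptyset)=0$ has the *base polyhedron*
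$$B(\nu)=\{p: p(X)\le \nu(X)\ \ \forall X\subseteq\Omega,\ \ p(\Omega)=\nu(\Omega)\}.$$
A lower probability $\mu$ is 2-monotone when its dual $\bar\mu(X)=1-\mu(\Omega\setminus X)$ is submodular. Its credal set is then $B(\bar\mu)$.

An ordering of $\Omega$ defines a *greedy vertex* of $B(\nu)$, whose coordinates are the increments of $\nu$ along the prefixes of the ordering. This vertex maximizes $r\cdot p$ whenever $r$ is nonincreasing along the ordering (Edmonds, 1970). Two special cases are needed.

**Belief function.** A mass function $m$ has the credal set $\sum_X m(X)\operatorname{conv}\{\chi_x:x\in X\}$, a Minkowski sum (Dempster, 1967).

**Cut function.** Take a directed graph on $\Omega$ with capacities $c_e>0$, and a vector $t\in\mathbb R^\Omega$. We call
$$\nu(X)=\sum_{e\text{ enters }X}c_e-t(X)$$
a *cut function*. Minimizing it is a minimum source–sink cut problem, with $t$ describing the arcs at the two terminals. For an arc $e=(x\to y)$, put $g_e=c_e(\chi_y-\chi_x)$. The greedy vertex of an ordering is $-t$ plus the sum of $g_e$ over the arcs whose head precedes their tail. Hence
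$$B(\nu)=Z-t,\qquad Z=\sum_e[0,g_e].$$
A sum of segments such as $Z$ is called a *zonotope*.

### 2.2 Upper entropy

The upper entropy $\mathrm{UE}(\mu)$ is the maximum of $H(p)=-\sum_xp_x\ln p_x$ over $B(\bar\mu)$. It is attained at the point of minimum norm (Fujishige, 1980; Nagano and Aihara, 2012). Algorithm 1 computes this point.

> **Algorithm 1: Wolfe's algorithm**
>
> **Input:** a polytope $P$ and a vertex $q_0$.
>
> 1. Set $S=\{q_0\}$, $p=q_0$ and $\omega_{q_0}=1$.
> 2. Find a vertex $q$ minimizing $p\cdot q$. If $p\cdot q\ge p\cdot p$, return $p$.
> 3. Add $q$ to $S$ with weight $\omega_q=0$.
> 4. Find $\alpha$ minimizing $\|\sum_{y\in S}\alpha_yy\|$ subject to $\sum_y\alpha_y=1$.
> 5. If $\alpha\ge0$, set $\omega=\alpha$ and $p=\sum_y\omega_yy$, delete the vertices of weight zero, and go to 2.
> 6. Otherwise move $\omega$ towards $\alpha$ as far as $\omega\ge0$ allows, delete the vertices of weight zero, and go to 4.

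The Fujishige–Wolfe algorithm is the case $P=B(\nu)$, with Line 2 solved by the greedy algorithm. Each execution of Line 2 starts a *major cycle*. Wolfe starts from the vertex of least norm, whereas implementations for SFM usually start from the greedy vertex of some ordering. Our instances cover both conventions.

## 3 Exponential runs on zonotopes

Let $Z=\sum_e[0,g_e]$ be any zonotope having $0$ as a vertex, and run Algorithm 1 on $Z-t$. We describe points and vertices by their translates in $Z$. The algorithm then moves a point $z\in Z$ towards the *target* $t$, and its *residual* is $r=t-z$. Line 2 returns a sum $g(E)=\sum_{e\in E}g_e$ with
$$\{e:g_e\cdot r>0\}\subseteq E\subseteq\{e:g_e\cdot r\ge0\}.\tag{1}$$

For a linearly independent set $A$, let $\lambda(A)$ be the coefficients of the orthogonal projection of $t$ on the span of $A$, and let $r(A)$ be the residual. If $q\notin\operatorname{span}A$, then
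$$\lambda_q(A\cup\{q\})=\frac{q\cdot r(A)}{\operatorname{dist}(q,\operatorname{span}A)^2}.\tag{2}$$
When $S=\{0\}\cup A$, Line 4 gives the weights $\lambda(A)$ to $A$ and the remaining weight to $0$. For a small target, $0$ is never deleted, and Algorithm 1 acts as the nonnegative least squares method of Lawson and Hanson (1974).

**Lemma 1.** *Suppose a major cycle starts with $S=\{0\}\cup A$, where $A$ is linearly independent, and Line 2 finds $q\notin\operatorname{span}A$. Let $q\in A'\subseteq A\cup\{q\}$. Suppose that, whenever $A'\subseteq C\subseteq A\cup\{q\}$, the vector $\lambda(C)$ is positive on $A'$, negative on $C\setminus A'$, and has sum less than $1$. Then the algorithm does not stop, and the cycle ends with $S=\{0\}\cup A'$.*

*Proof.* By (2), $q\cdot r(A)>0=z\cdot r(A)$, so the stopping test fails. While $S=\{0\}\cup C$ with $C\ne A'$, Line 6 takes a step of positive length. It deletes at least one member of $C\setminus A'$ and leaves positive weights on $\{0\}\cup A'$. Once $C=A'$, Line 5 ends the cycle. ∎

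We will transfer runs from one zonotope to another, so we record their sign conditions with a margin. Given generators $a_1,\dots,a_N\in\mathbb R^Y$ and a target $b$, write $a(F)=\sum_{j\in F}a_j$. For a family $\mathcal T$ of subsets of $[N]$, let $\lambda(\mathcal T)$ and $r(\mathcal T)$ refer to the projection of $b$ on the vectors $a(F)$, $F\in\mathcal T$.

**Definition 1.** Let $\kappa\ge2$ be an integer bounding $N$, $|Y|$, $\|b\|$ and all $\|a_j\|$. A *$\kappa$-script of length $T$* consists of nonempty sets $F_1,\dots,F_T\subseteq[N]$ and families $\mathcal S_0=\emptyset,\mathcal S_1,\dots,\mathcal S_T$. For each $i$ we require $F_i\in\mathcal S_i\subseteq\mathcal S_{i-1}\cup\{F_i\}$ and the following.

- **(S1)** The matrix with columns $a(F)$, $F\in\mathcal S_{i-1}\cup\{F_i\}$, has full column rank and least singular value at least $1/\kappa$.
- **(S2)** $a_j\cdot r(\mathcal S_{i-1})$ is at least $1/\kappa$ for $j\in F_i$, and at most $-1/\kappa$ for $j\notin F_i$.
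- **(S3)** If $\mathcal S_i\subseteq\mathcal T\subseteq\mathcal S_{i-1}\cup\{F_i\}$, then $\lambda_F(\mathcal T)$ is at least $1/\kappa$ on $\mathcal S_i$, and at most $-1/\kappa$ on $\mathcal T\setminus\mathcal S_i$.

Our script is a binary counter with two generators per digit. The first clears all lower digits. The second replaces the first and sets the digit. This pattern of running a smaller instance, clearing it and running it again comes from De Loera, Haddock and Rademacher (2020). Imposing priorities by scaling goes back to Klee and Minty (1972). The additional difficulty on a zonotope is that all improving generators enter together.

**Proposition 1.** *For every $d\ge2$ there are vectors $a_1,\dots,a_{2d},b\in\mathbb Q^{3d}$, each with coordinate sum zero, that have a $\kappa$-script of length $2^d-2$. Both $\kappa$ and a common denominator of the entries are at most $d^{O(d)}$.*

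*Proof.* Divide the coordinates into $d$ levels of three. On level $l$, put $u_l=(1,0,-1)$ and $w_l=(1,-1,0)$, with zeros elsewhere. Thus $u_l\cdot u_l=w_l\cdot w_l=2$ and $u_l\cdot w_l=1$. Let $\varepsilon=d^{-C_0}$ for a large absolute integer constant $C_0$, and define
$$a_{2l-1}=\varepsilon^{3l-1}\Big(w_l+6\sum_{i<l}\varepsilon^{l-i}u_i\Big),\qquad a_{2l}=\varepsilon^{3l}u_l,\qquad b=\sum_{l=1}^d\varepsilon^{-l}(3u_l-w_l).$$
In this proof, $O(\varepsilon)$ hides a polynomial in $d$ that does not depend on $C_0$.

*The script.* For $I\subseteq[d-1]$, define
$$U_l(I)=\bigcup_{l<i\le d,\ i\notin I}\{2i-1,2i\},\qquad Q_l(I)=\{2l\}\cup U_l(I),\qquad \mathcal R(I)=\{Q_l(I):l\in I\}.$$
Regard $I$ as the set of nonzero digits of a binary number. If $I\ne[d-1]$, let $k$ be the least positive integer outside $I$. The next number is $I^+=\{k\}\cup(I\setminus[k])$. We pass from $\mathcal R(I)$ to $\mathcal R(I^+)$ in two steps.

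1. The set $U_0(I)$ enters and all $Q_l(I)$ with $l<k$ leave. Call the resulting family $\mathcal C(I)$.
2. The set $Q_k(I^+)=U_0(I)\setminus\{2k-1\}$ enters and $U_0(I)$ leaves.

This produces $\mathcal R(I^+)$, because $Q_l(I)=Q_l(I^+)$ for $l>k$. Counting from $\emptyset$ to $[d-1]$ takes $2^d-2$ steps.

*The coefficients.* Let $D$ be the diagonal matrix multiplying level $l$ by $\varepsilon^l$. Put $e(j)=j+2\lceil j/2\rceil$, $\hat b=Db=\sum_l(3u_l-w_l)$, and
$$\hat a_{2l}=\check a_{2l}=u_l,\qquad \hat a_{2l-1}=w_l+6\sum_{i<l}u_i,\qquad \check a_{2l-1}=w_l.$$
Then $Da_j=\varepsilon^{e(j)}\hat a_j$ and $D^{-1}a_j=\varepsilon^j(\check a_j+O(\varepsilon))$. Both exponents increase strictly with $j$. Hence a set $F$ with least element $j$, which we call its *leader*, satisfies
$$Da(F)=\varepsilon^{e(j)}(\hat a_j+O(\varepsilon)),\qquad D^{-1}a(F)=\varepsilon^j(\check a_j+O(\varepsilon)).$$

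Consider a family occurring in (S3). Its members have distinct leaders, forming a set $J$. Put $\xi_j=\varepsilon^{e(j)}\lambda_F$, where $F$ has leader $j$. Since $x\cdot y=D^{-1}x\cdot Dy$, the normal equations become
$$\sum_{j'\in J}\big(\check a_j\cdot\hat a_{j'}+O(\varepsilon)\big)\xi_{j'}=\check a_j\cdot\hat b+O(\varepsilon)\qquad(j\in J).\tag{3}$$
Omit the error terms for the moment. The right side is $5$ for even $j$ and $1$ for odd $j$. There are three cases.

- For $\mathcal R(I)$, all leaders are even. The equations are $2\xi_j=5$.
- For a family between $\mathcal C(I)$ and $\mathcal R(I)\cup\{U_0(I)\}$, we get $\xi_{2k-1}=1/2$, and $\xi_{2l}=5/2$ for the leaders with $l>k$. A leader with $l<k$ satisfies $2\xi_{2l}+12\xi_{2k-1}=5$, so $\xi_{2l}=-1/2$.
- For $\mathcal C(I)\cup\{Q_k(I^+)\}$, level $k$ gives $2\xi_{2k-1}+\xi_{2k}=1$ and $\xi_{2k-1}+2\xi_{2k}=5$. Thus $\xi_{2k-1}=-1$ and $\xi_{2k}=3$. The other coefficients are $5/2$.

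In each case the inverse matrix has entries of absolute value at most $3$. For large $C_0$, the full system (3) is therefore invertible, and its solution is within $O(\varepsilon)$ of the one listed. This proves (S3) with margin $1/4$. The matrix of (3) is the Gram matrix with its rows and columns scaled by factors $\varepsilon^{-O(d)}$. This proves (S1) with $\kappa=d^{O(d)}$.

*The entering sets.* We have $\varepsilon^{-j}a_j\cdot r=\check a_j\cdot(\hat b-\sum_{j'}\xi_{j'}\hat a_{j'})+O(\varepsilon)$. Up to $O(\varepsilon)$, these scores are as follows.

| Family and level $l$ | $Dr$ on level $l$ | $j=2l-1$ | $j=2l$ |
|---|---|---|---|
| $\mathcal R(I)$, $l\notin I$ | $3u_l-w_l$ | $1$ | $5$ |
| $\mathcal R(I)$, $l\in I$ | $\frac12u_l-w_l$ | $-\frac32$ | $0$ |
| $\mathcal C(I)$, $l<k$ | $-w_l$ | $-2$ | $-1$ |
| $\mathcal C(I)$, $l=k$ | $3u_l-\frac32w_l$ | $0$ | $\frac92$ |

For $l>k$, the scores of $\mathcal C(I)$ are those of $\mathcal R(I)$.

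A zero in the table occurs exactly when $j$ leads a member $F$ of the family. In that case $F\setminus\{j\}$ contains $2d$, and all its elements have positive scores in the table. Since $a(F)\cdot r=0$ exactly,
$$a_j\cdot r=-\sum_{i\in F\setminus\{j\}}a_i\cdot r\le-\varepsilon^{2d}/2.$$
So the indices with $a_j\cdot r>0$ form $U_0(I)$ at $\mathcal R(I)$, and $Q_k(I^+)$ at $\mathcal C(I)$. All the products $a_j\cdot r$ have absolute value at least $\varepsilon^{2d}/2$. This proves (S2). ∎

**Example 1.** For $d=3$, writing sets as strings, the successive families are
$$\emptyset,\quad\{123456\},\quad\{23456\},\quad\{3456\},\quad\{456\},\quad\{456,1256\},\quad\{456,256\}.$$
The first, third, fifth and seventh represent the numbers $0$, $1$, $2$ and $3$.

## 4 Exponential runs on base polyhedra

### 4.1 Cut function

The generators of a cut function are multiples of $\chi_y-\chi_x$, so Proposition 1 does not apply directly. We use the memory of the algorithm to remove this restriction. The first few cycles insert a set of vertices, the *core*, that is kept from then on. Afterwards the algorithm effectively works orthogonally to the core. We arrange that certain arcs, once projected in this way, become any prescribed generators.

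Fix a $\kappa$-script of length $T$ for vectors $a_1,\dots,a_N,b\in\mathbb R^Y$ with coordinate sum zero. Set
$$\Omega=\{v_0,\dots,v_N\}\cup\{o\}\cup Y\cup\{x_1,x_2,x_3\},$$
and extend vectors on $Y$ by zeros. Put $\Delta_j=a_j-2a_{j-1}+a_{j-2}$, where $a_0=a_{-1}=0$.

We use two parameters, $\gamma=\kappa^{-C_1}$ and $\delta=\kappa^{-C_2}$. Here $C_1<C_2$ are large absolute integer constants, chosen in this order. In the construction and its analysis, $O(\delta^i)$ denotes a quantity of norm at most $\kappa^C\delta^i$, where the constant $C$ may depend on $C_1$ but not on $C_2$. This includes $O(1)$, for $i=0$.

The graph has the following arcs, for all $j\in[N]$ and $y\in Y$.

| Type | Arc | Capacity |
|---|---|---|
| path | $v_{j-1}\to v_j$ and $v_N\to y$ | $1$ |
| gate | $v_0\to o$ | $\gamma$ |
| coding | $v_{j-1}\to y$ | $\delta(5\kappa-\Delta_j(y))$ |
| switch | $o\to v_j$ | $\delta^{-2}$ |
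| probe | $x_2\to x_1$ | $8\delta^5$ |

The switches will play the role of the $a_j$. The elements $x_1,x_2,x_3$ serve only to hide the minimizer. Every arc points forward in the ordering
$$v_0,\ o,\ v_1,\dots,v_N,\ Y,\ x_3,\ x_2,\ x_1,\tag{4}$$
so this ordering gives the vertex $0$ of $Z$.

Put
$$\pi_0=\chi_o-\chi_{v_0},\qquad \pi_j=\chi_{v_j}-\chi_{v_{j-1}}\ \ (j\in[N]),\qquad \pi_{N+1}=\sum_{y\in Y}(\chi_y-\chi_{v_N}).$$
Since $\Delta_j$ has sum zero, the generators of the coding arcs leaving $v_{j-1}$ add up to $\delta K_j$, where
$$K_j=-\Delta_j+5\kappa\Big(\pi_{N+1}+|Y|\sum_{i=j}^N\pi_i\Big).\tag{5}$$
Let $W_i=\{v_0,\dots,v_i\}$ for $0\le i\le N$, and let $W_{N+1}=W_N\cup Y$. For $i\in[N+2]$, let $E_i$ be the set of arcs leaving $W_{i-1}$, and put $G_i=g(E_i)$. Explicitly,
$$G_i=\pi_i+\gamma\pi_0+\delta\sum_{j\le\min(i,N)}K_j\quad(i\le N+1),\qquad G_{N+2}=\gamma\pi_0.\tag{6}$$

It remains to choose the target. Let $t^0$ equal $N+2$ at $o$, $N+2-j$ at $v_j$ for $j\in[N]$, $1$ on $Y$, and $0$ at $x_1,x_2,x_3$. Choose its value at $v_0$ so that its sum is zero. Then $t^0=\sum_{i=0}^{N+1}\theta_i\pi_i$, with
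$$\theta_0=N+2,\qquad\theta_j=|Y|+\sum_{i=j}^N(N+2-i)\ \ (j\in[N]),\qquad\theta_{N+1}=1.$$
Put $\theta_{N+2}=\theta_0/\gamma-\sum_{i=1}^{N+1}\theta_i$, which is at least $1$ for large $C_1$. Define
$$\tilde t=\sum_{i=1}^{N+2}\theta_iG_i+\delta^2b+\delta^3(4\chi_{x_1}-3\chi_{x_2}-2\chi_{x_3}),\qquad t=\delta^2\tilde t.\tag{7}$$
Note that $\tilde t=t^0+O(\delta)$. We compute with $\tilde t$. Passing to $t$ multiplies all coefficients and residuals by $\delta^2$.

**Lemma 2.** *For $i\in[N+2]$, let $q_i$ be $G_i$, with or without the probe generator added. Put $A_i=\{q_1,\dots,q_i\}$ and $A_0=\emptyset$. For the target $\tilde t$:*

1. *the matrix with columns $q_1,\dots,q_{N+2}$ has a left inverse of norm $O(1)$;*
2. *the coefficients $\lambda(A_i)$ are positive and $O(1)$;*
3. *for every arc $e$ other than the probe, $g_e\cdot r(A_{i-1})$ is positive if $e\in E_i$ and negative otherwise.*

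The proof is in Appendix B. Each step nearly levels the residual on one more set $W_i$, as in the pool-adjacent-violators method (Ayer et al., 1955). The gate breaks the resulting ties in the required direction.

Call a sequence $q_1,\dots,q_{N+2+T}$ *admissible* if its first $N+2$ terms are as in Lemma 2, and each $q_{N+2+i}$ is a sum of generators that uses exactly the switches $o\to v_j$ with $j\in F_i$. These later terms may use any of the other arcs. The core is $A_{N+2}$. We say that $q_{N+2+i}$ *represents* $F_i$, and we let $A_{N+2+i}$ consist of the core and the most recent representative of each member of $\mathcal S_i$.

**Proposition 2.** *For the target $t$, every admissible sequence and every $i$, the triple $(A_{i-1},q_i,A_i)$ satisfies the independence and coefficient conditions of Lemma 1, with all coefficients $O(\delta^2)$. Moreover, $g_e\cdot r(A_{i-1})$ is positive on the arcs that $q_i$ must use, and negative on those it must omit.*

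*Consequently Algorithm 1, started at $0$, completes at least $N+2+T$ major cycles under any tie-breaking rule.*

*Proof.* Lemma 2 covers $i\le N+2$. For the remaining steps, let $\Pi$ be the projection on the orthogonal complement of the core.

*The projected switches.* The vectors $a_j$ and $b$ are supported on $Y$ and have sum zero, so they are orthogonal to every $\pi_i$. By (6), their inner products with the core vectors are $O(\delta)$. Lemma 2(1) gives
$$\Pi a_j=a_j+O(\delta),\qquad\Pi b=b+O(\delta).$$
Since $\Pi$ annihilates the core, $\Pi G_i=O(\delta^5)$. By (6), $\Pi\pi_0=O(\delta^5)$ and $\Pi\pi_i=O(\delta)$ for all $i$. Equation (5) then gives $\Pi K_j=-\Delta_j+O(\delta)$. Substituting this back into (6), we obtain for $i\in[N]$
$$\Pi\pi_i=\delta\sum_{j\le i}\Delta_j+O(\delta^2)=\delta(a_i-a_{i-1})+O(\delta^2).$$
As $\chi_{v_j}-\chi_o=\pi_1+\dots+\pi_j-\pi_0$, it follows that
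$$\Pi(\chi_{v_j}-\chi_o)=\delta\big(a_j+O(\delta)\big).\tag{8}$$
The switches have capacity $\delta^{-2}$, and all other arcs have total capacity $O(1)$. Thus, by (7) and (8), every representative $q$ of a set $F$ satisfies
$$\Pi q=\delta^{-1}\big(a(F)+O(\delta)\big),\qquad\text{while}\qquad\Pi\tilde t=\delta^2\big(b+O(\delta)\big).\tag{9}$$

*The coefficients.* Let $\mathcal T\subseteq\mathcal S_{i-1}\cup\{F_i\}$, and let $C$ consist of the core and one representative $q_F$ of each $F\in\mathcal T$. The residual $r(C)$ and the coefficients of the $q_F$ are obtained by projecting $\Pi\tilde t$ on the vectors $\Pi q_F$. By (9), (S1) and the stability of least squares (Lemma 3 in Appendix A), the set $C$ is independent and
$$\lambda_{q_F}(C)=\delta^3\big(\lambda_F(\mathcal T)+O(\delta)\big),\qquad r(C)=\delta^2\big(r(\mathcal T)+O(\delta)\big).\tag{10}$$
The representatives therefore have the signs prescribed by (S3).

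For the core, (7), (10) and the bound $\|\delta^2q_F\|=O(1)$ give
$$\sum_{j=1}^{N+2}\big(\lambda_{q_j}(C)-\theta_j\big)q_j=\Big(\tilde t-\sum_{j=1}^{N+2}\theta_jq_j\Big)-r(C)-\sum_{F\in\mathcal T}\lambda_{q_F}(C)\,q_F=O(\delta).$$
By Lemma 2(1), $\lambda_{q_j}(C)=\theta_j+O(\delta)>0$. All coefficients are $O(1)$ for $\tilde t$, hence $O(\delta^2)$ for $t$, and their sum is then less than $1$.

*The entering vertex.* Take $\mathcal T=\mathcal S_{i-1}$. Since $r(C)=\Pi r(C)$, equations (8) and (10) give
$$(\chi_{v_j}-\chi_o)\cdot r(C)=\delta^3\big(a_j\cdot r(\mathcal S_{i-1})+O(\delta)\big).$$
By (S2), this is positive for $j\in F_i$ and negative otherwise.

Each estimate concerns a single set $C$, so errors do not accumulate and $C_2$ does not depend on $T$. Finally, (1) and Lemma 1 show by induction that the algorithm generates an admissible sequence, with $S=\{0\}\cup A_i$ after cycle $i$. ∎

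Applying this construction to the counter gives the main result.

**Theorem 1.** *For every $d\ge2$ there is a cut function $\nu$ on $n=5d+5$ ordered elements, with integer data of $O(n\log n)$ bits, for which the following hold under any tie-breaking rule.*

1. *Started at the greedy vertex of the given ordering, the Fujishige–Wolfe algorithm makes more than $2^d$ major cycles.*
2. *The minimum of $\nu$ is negative, but every set evaluated during the initialization and the first $2^d$ major cycles has nonnegative value.*
3. *The starting vertex is the unique vertex of least norm in $B(\nu)$.*

*Proof.* Use the script of Proposition 1, with $N=2d$ and $|Y|=3d$, and the ordering (4). Proposition 2 gives at least $2^d+2d$ major cycles. Multiplying all data by $\delta^{-5}$ and by the common denominator of the script makes them integers of size $d^{O(d)}$, and does not change the run. This proves (1). For the other claims we use the unscaled data.

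The function $\nu$ is the sum of a function on $\{x_1,x_2,x_3\}$ and a function on the remaining elements. The second is nonnegative. Indeed, $b=\sum_yb_y(\chi_y-\chi_{v_N})$ and $\theta_{N+1}=1$, so (7) expresses the corresponding part of $t$ as a combination of generators with coefficients in $[0,1]$. Its sum over a set is therefore at most the capacity entering that set.

The first function has the following values, in units of $\delta^5$.

| $\emptyset$ | $x_1$ | $x_2$ | $x_3$ | $x_1x_2$ | $x_1x_3$ | $x_2x_3$ | $x_1x_2x_3$ |
|---|---|---|---|---|---|---|---|
| $0$ | $4$ | $3$ | $2$ | $-1$ | $6$ | $5$ | $1$ |

So $\min\nu<0$, and a set of negative value contains $x_2$ but not $x_3$. At the start of each cycle covered by Proposition 2, the nonzero vertices have total weight $O(\delta^2)$. The residual on $(x_1,x_2,x_3)$ is thus
$$\delta^5(4-8\rho,\ -3+8\rho,\ -2),\qquad 0\le\rho<1/8.\tag{11}$$
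Hence $x_3$ precedes $x_2$ in every greedy ordering, as it does in (4). No prefix has negative value, which proves (2).

For (3), let $\phi_x$ be the position of $x$ in (4). Then $\phi\cdot g_e\ge c_e$ for every arc, and $c_e\ge\delta$ except for the probe. A vertex $z$ using an arc other than the probe thus has $\|z\|\ge\delta n^{-3/2}>2\|t\|$, so it is farther from $t$ than $0$ is. Using only the probe increases the squared distance by $(41-25)\delta^{10}$. ∎

**Remark 1.** Part (2) shows that stopping early and returning the best set seen does not avoid the lower bound. Exponentially large data are necessary, since the bound of Chakrabarty, Jain and Kothari (2014) is polynomial in $n$ and $\max_X|\nu(X)|$ for integer-valued $\nu$.

### 4.2 Belief function

After scaling and translation, the polyhedron above is a credal set.

**Proposition 3.** *For every $d\ge2$ there is a belief function on $n=5d+5$ elements, with focal sets of size at most two and rational masses of $O(n\log n)$ bits, on whose credal set Algorithm 1, started at the vertex of least norm, makes more than $2^d$ major cycles. At the start of each of the first $2^d$ cycles, the entropy of the iterate is below the upper entropy by at least $2^{-O(n\log n)}$.*

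*Proof.* Use the integer data of Theorem 1. Let $0<s\le s_0:=1/\big(4n(\|t\|_1+\sum_ec_e)\big)$ and $\beta=(1+s\,t(\Omega))/n$. Define
$$m_s(\{x,y\})=sc_e\quad\text{for }e=(x\to y),\qquad m_s(\{x\})=\beta-st_x-s\sum_{e\text{ leaves }x}c_e.$$
These masses are positive and sum to $1$, and their credal set is $s(Z-t)+\beta\mathbf 1$. Algorithm 1 is invariant under scaling. It is also invariant under translation along $\mathbf 1$, because the coordinate sum is constant on the polyhedron. Taking $s=s_0$ proves the first claim.

Entropy is separable, and the probe arc has enough capacity to equalize its two ends. So the optimum $p^*$ has $p^*_{x_1}=p^*_{x_2}$. In (11), the unit $\delta^5$ has been scaled to a positive integer, so the iterates satisfy $p_{x_2}-p_{x_1}\ge5s$. Since $H$ is $1$-strongly concave on the simplex, $H(p^*)-H(p)\ge\frac12\|p-p^*\|^2\ge s^2$. ∎

In particular, the number of cycles needed to approximate upper entropy within $\eta$ is not bounded by any polynomial in the input length and $\log(1/\eta)$.

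### 4.3 Random initial ordering

One might hope to escape the counter by shuffling the elements first. A small addition to the graph prevents this.

**Proposition 4.** *For all $d\ge2$ and $h\ge1$ there is a cut function on $n=5d+5+h$ elements, with integer data of $O(n\log n)$ bits, with the following property. Started at the greedy vertex of a uniformly random ordering, the Fujishige–Wolfe algorithm makes more than $2^d$ major cycles with probability at least $h/n$.*

The $h$ new elements steer the first cycle to the starting vertex of Theorem 1; see Appendix C. Taking $h=99(5d+5)$ gives $2^{\Omega(n)}$ cycles with probability at least $0.99$. The construction of Section 4.2 turns these instances into belief functions as well.

## 5 Computing upper entropy via corrective Frank–Wolfe

Algorithm 1 corrects its iterate using the Euclidean norm. For upper entropy it is natural to use $H$ itself. At each iteration, add a vertex maximizing $\nabla H(p)\cdot q$, maximize $H$ over the convex hull of the stored vertices, and discard those of weight zero. This is simplicial decomposition (von Hohenbalken, 1977). It replaces the line search used by Vu, Destercke and Pichon (2026) with an exact optimization over the active vertices.

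**Proposition 5.** *For every sufficiently small $s>0$, this method makes more than $2^d$ iterations on the mass function $m_s$ of Proposition 3, from the same starting vertex.*

*Proof.* Write $p=s(z-t)+\beta\mathbf 1$. The method minimizes $\Phi_s(z)=(\ln n-H(p))/(ns^2)$ over $Z$. By Taylor's formula, as $s\to0$ this function converges to $\frac12\|z-t\|^2$ plus a constant. The convergence is uniform on $Z$, and so is that of the derivatives along $Z$.

Consider a step of an admissible sequence. By Proposition 2, the quadratic has its minimum over $\operatorname{conv}(\{0\}\cup A_i)$ in the relative interior. For a vertex $y\in A_{i-1}\setminus A_i$, we have $\lambda_y(A_i\cup\{y\})<0$. By (2), the derivative of the quadratic at that minimum, in the direction of $y$, is strictly positive.

The minimizer of $\Phi_s$ over the same simplex converges to that of the quadratic, so both properties persist for small $s$. By convexity, it then minimizes $\Phi_s$ over $\operatorname{conv}(\{0\}\cup A_{i-1}\cup\{q_i\})$, and exactly $\{0\}\cup A_i$ is retained.

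The coordinates of $\nabla H(p)$ are ordered like those of $r=t-z$, so (1) still describes the entering vertex. The strict signs in Proposition 2 also persist for small $s$, as does the strict improvement offered by that vertex. There are finitely many admissible sequences, so one threshold for $s$ serves for all of them. By induction, the method generates an admissible sequence. ∎

## 6 Conclusion

The Fujishige–Wolfe algorithm is neither strongly nor weakly polynomial. It fails already for minimum cut and for the upper entropy of 2-additive belief functions, both of which can be solved by maximum flows. The reason is that the stored vertices can encode arbitrary linear relations, and projecting along them destroys the simple edge structure of a base polyhedron. A worst-case guarantee therefore requires a change to the algorithm, such as the outer loop of Dadush, Végh and Zambelli (2021).

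Our instances use widely separated capacities, and they are consistent with the good behavior observed in practice. A smoothed analysis might explain that behavior. We also leave open whether a single instance can be hard from every starting vertex, and whether $O(n)$-bit capacities suffice.

## Appendix A. Stability of least squares

We use the following standard estimate.

**Lemma 3.** *Let $L\ge2$. Let $M$ have full column rank and singular values in $[1/L,L]$, and let $\|b\|\le L$. Suppose $\|M'-M\|\le\eta$ and $\|b'-b\|\le\eta$, where $\eta\le1/(2L)$. Then $M'$ has least singular value at least $1/(2L)$. The least squares coefficient vectors of $(M,b)$ and $(M',b')$ differ by at most $50L^6\eta$ in norm, and so do the residuals.*

*Proof.* The first claim follows from the triangle inequality. Put $\Gamma=M^\top M$ and $\Gamma'=M'^\top M'$. Then $\|\Gamma'^{-1}\|\le4L^2$ and $\|\lambda\|\le L^2$. Both $\|\Gamma'-\Gamma\|$ and $\|M'^\top b'-M^\top b\|$ are at most $3L\eta$. The identity
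$$\lambda'-\lambda=\Gamma'^{-1}\big(M'^\top b'-M^\top b-(\Gamma'-\Gamma)\lambda\big)$$
gives $\|\lambda'-\lambda\|\le24L^5\eta$. Finally, $r'-r=(b'-b)-(M'-M)\lambda-M'(\lambda'-\lambda)$ has norm at most $(1+L^2+48L^6)\eta$. ∎

## Appendix B. Proof of Lemma 2

Call $r_y-r_x$ the *slope* of the arc $e=(x\to y)$. It has the sign of $g_e\cdot r$. We introduce the parameters one at a time.

**Part 1: $\gamma=\delta=0$.** Each coefficient in a linear combination of $\pi_0,\dots,\pi_{N+1}$ is a sum of coordinates of that combination. These vectors therefore have a left inverse of norm polynomial in $\kappa$.

Fix $0\le i\le N+1$, and let $\ell$ be the mean of $t^0$ on $W_i$. We have $\ell<0$, since $t^0$ has sum zero and has positive sum outside $W_i$. Let $r$ equal $\ell$ on $W_i$ and $t^0$ elsewhere. Then $r$ is orthogonal to $\pi_1,\dots,\pi_i$, and $t^0-r=\sum_{j=1}^i\lambda_j\pi_j$ with
$$\lambda_j=\sum_{x\in W_i\setminus W_{j-1}}(t^0_x-\ell)\quad(j\le\min(i,N)),\qquad\lambda_{N+1}=1-\ell\quad(\text{if }i=N+1).$$
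So $r$ is the least squares residual, and all coefficients are at least $1$.

The arcs leaving $W_i$, which form $E_{i+1}$, have slope at least $1$. Apart from the probe, every arc with its tail outside $W_i$ has slope at most $-1$. This is because $t^0$ decreases by at least $1$ along such an arc, and $\ell<0$. Only the arcs inside $W_i$ remain undecided.

**Part 2: $\gamma>0$ and $\delta=0$.** The columns are now $\pi_j+\gamma\pi_0$ for $1\le j\le i$. By Lemma 3, the coefficients and the residual change by at most $\gamma$ times a fixed power of $\kappa$. For large $C_1$, the inequalities of Part 1 therefore hold with margin $1/2$. The gate leaves $W_i$, so orthogonality gives
$$\pi_j\cdot r=-\gamma\,\pi_0\cdot r\le-\gamma/2\qquad(1\le j\le i).$$
The residual is constant on $Y$, because the target and all columns are. Every path arc inside $W_i$ thus has slope at most $-\gamma/(2|Y|)$. Any other arc inside $W_i$ is a coding arc, whose slope is a sum of slopes of such path arcs. It satisfies the same bound.

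After the last column $\gamma\pi_0$ is added, $t^0$ lies in the span of the columns, with coefficients $\theta_1,\dots,\theta_{N+2}\ge1$. The full matrix has a left inverse of norm polynomial in $\kappa$ and $1/\gamma$.

**Part 3: $\delta>0$.** Fix $C_1$. The actual columns and the target $\tilde t$ differ from those of Part 2 by $O(\delta)$, since no switch occurs in a column. By Lemma 3, the coefficients and slopes change by $O(\delta)$, and the bound on the left inverse at most doubles. For large $C_2$, all signs are preserved. ∎

## Appendix C. Proof of Proposition 4

Take the unscaled instance of Theorem 1, for which $\|t\|\le1/2$. Number its elements $1,\dots,5d+5$ according to (4), and let $\Lambda=\lceil\sum_ec_e\rceil+1$. Add $h$ elements, called hubs, each with target $1$. From every hub to every old element $i$, add an arc of capacity $\Lambda(2h)^i$. After clearing denominators, the data have $O(n\log n)$ bits.

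With probability $h/n$, the random ordering ends with a hub. In that case its greedy vertex $z_0$ uses between $1$ and $h$ new arcs into each old element. Their total capacity is at least $2\Lambda$ at element $1$, and it grows by at least $2\Lambda$ from each old element to the next. The old arcs and the target contribute less than $\Lambda$ in absolute value to each old coordinate. So the residual $t-z_0$ is negative and strictly decreasing on the old elements, and it is positive on the hubs. Every arc has negative slope. Line 2 therefore returns $0$, and the algorithm does not stop.

Each new arc used by $z_0$ contributes at most $-\Lambda$ to $t\cdot z_0$, while the old arcs contribute less than $\Lambda$ in total. Thus $t\cdot z_0<0$. By (2), $z_0$ receives a negative coefficient and is deleted, leaving $S=\{0\}$.

From then on, by induction, the residual equals $1$ on the hubs and has norm at most $1/2$ on the old elements. No new arc is used again, and the algorithm follows a run on the original instance. Theorem 1 gives more than $2^d$ further major cycles. ∎
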